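# Dropout with Probability One Half Has the Best Leading Constant among Regular Expert Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of doing without tuning in prediction with expert advice. Van Erven, Kotłowski and Warmuth showed that Follow the Leader with binarized dropout has regret $O(\sqrt{L^*\ln K}+\ln K)$, although it uses neither the number of experts $K$ nor the loss $L^*$ of the best expert. We determine how far the leading constant can be improved, for dropout and for a large class of alternatives.

Call an algorithm *regular* if, on binary losses, its weights depend only on the trial number and the cumulative losses, and adding an expert never raises the weight of another. This covers Follow the Perturbed Leader with independent noise whose distribution is any function of the trial number and the expert's own cumulative loss. We prove that for no $c<2$ does a regular algorithm guarantee regret $c\sqrt{2L^*\ln K}+o(\sqrt{L^*})$ for all large $K$. Tuned Hedge achieves $c=1$.

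The factor two is exact. For each fixed $K$, as $L^*\to\infty$, the worst-case regret of dropout with probability $\alpha$ is asymptotic to $1/\sqrt{\alpha(1-\alpha)}$ times the minimax regret. So $\alpha=1/2$ meets the lower bound. We also show that a regular algorithm with regret $O(\sqrt{L^*\ln K}+\ln K)$ has worst-case regret $\Omega(\sqrt{L^*\ln K})$, for large $L^*$, even if its at most $K$ experts are copies of only two.

**Keywords:** Online learning, lower bounds, expert setting, Follow the Perturbed Leader, dropout, regularity

## 1. Introduction

In *prediction with expert advice*, an algorithm follows one of $K$ experts in each trial and then observes the losses of all of them, which lie in $[0,1]$. Its *regret* is its expected total loss minus the total loss $L^*$ of the best expert. With a learning rate computed from $K$ and $L^*$, the Hedge algorithm has regret at most $\sqrt{2L^*\ln K}+\ln K$ (Freund and Schapire, 1997). For large $K$ the leading constant is optimal (Vovk, 1998). We ask how much of this guarantee must be given up in order to avoid the tuning.

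Van Erven, Kotłowski and Warmuth (2014) showed that only a constant factor is lost. Their *binarized dropout perturbation* (BDP) algorithm discards each loss with probability $\alpha$ and follows the leader on the losses that remain. Each expert generates its own noise, and neither $K$ nor $L^*$ is ever consulted. The leading term of their bound is
$$\frac{4}{\alpha^2(1-\alpha)}\sqrt{2L^*\ln(3K)},$$
and the factor in front is at least $27$. One may hope that a finer analysis, or a better perturbation of the same kind, would bring it down to $1$.

Results for algorithms that know one of the two parameters encourage this hope. When a bound on $L^*$ is known, the minimax algorithm of Abernethy, Warmuth and Yellin (2008) is a perturbed leader whose noise does not depend on $K$. When only $K$ is known, AdaHedge loses a factor of at most $\sqrt2$ (de Rooij et al., 2014). For bounds in terms of the number of trials $T$, a recent algorithm of Cai et al. attains the optimal $(1+o(1))\sqrt{(T/2)\ln K}$ for large $K$ without knowing $T$ (see the account by Calder and Drenska, 2026).

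We show that perturbations which use neither parameter lose a factor of exactly two. The lower bound holds for all *regular* algorithms. On binary losses, such an algorithm computes its weights from the trial number and the cumulative losses, and it never raises the weight of an expert because another expert has been added. The second condition is the regularity axiom of random choice (Block and Marschak, 1960). We assume nothing about the shape of the noise, and not even that experts with smaller loss get more weight. Our results are as follows.

- Every regular algorithm loses a factor arbitrarily close to two, or more, for infinitely many $K$ and arbitrarily large $L^*$. The same holds for bounds in terms of $T$ (Theorem 3.1).
- For each fixed $K$ and $L^*\to\infty$, BDP loses exactly the factor $1/\sqrt{\alpha(1-\alpha)}$, which is two at $\alpha=1/2$. We also give a finite bound with this leading constant (Theorem 4.1).
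- A regular algorithm with regret of optimal order cannot take advantage of duplicated experts. On such data it loses a factor of order $\sqrt{\ln K}$ in the long run (Theorem 5.1).

In particular, the tuning in AdaHedge achieves something that no regular algorithm can.

The closest earlier lower bounds are those of Gravin, Peres and Sivan (2017). They treat Hedge with various learning rate schedules and prove bounds of at most $\sqrt{(T/2)\ln K}$. From them we borrow the plan of playing loops and then letting one expert pull away, and the use of a random offset against time-dependent parameters. Loops against algorithms that see only cumulative losses also appear in the work of Even-Dar et al. (2008) and Gofer and Mansour (2016). Our new step is to compare games with different numbers of experts and different lengths. What a regular algorithm saves in one of these games it pays in another, so the sum of its regrets has a lower bound that does not depend on the algorithm.

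Two questions remain open.

1. Does the factor two persist if an expert's noise may depend on the order of its own past losses? Our proof does not cover this case.
2. What is the best factor for a regular algorithm that only has to handle $K\le K_{\max}$ experts? Our proof approaches two by using a very wide range of $K$.

**Outline** Section 2 defines regular algorithms. Section 3 proves the lower bound, and Section 4 shows that dropout attains it. Section 5 applies the construction of Section 3 to duplicated experts. The appendix contains the calculations for Section 4.

## 2. Regular Algorithms

**Setting** The loss vectors $\boldsymbol\ell_1,\dots,\boldsymbol\ell_T\in[0,1]^K$ are fixed in advance. Write $\boldsymbol L_t=\boldsymbol\ell_1+\dots+\boldsymbol\ell_t$ and $L^*=\min_kL_{T,k}$. If $w_{t,k}$ is the probability that the algorithm follows expert $k$ in trial $t$, then its regret is
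$$\mathcal R_T=\sum_{t=1}^T\boldsymbol w_t\cdot\boldsymbol\ell_t-L^*.$$
For a given algorithm, let $R(K,L,T)$ be the supremum of the regret over binary loss sequences with $K$ experts, $L^*\le L$ and at most $T$ trials. We abbreviate $R(K,L)=R(K,L,\infty)$.

**The Minimax Regret** Let $m_K$ be the expected maximum of $K$ independent standard normal variables. Then $m_2=1/\sqrt\pi$, and $m_K\sim\sqrt{2\ln K}$ as $K\to\infty$.

Abernethy et al. (2008) determine the minimax total loss on binary sequences with $L^*\le L$. Up to an additive constant, it is $1/K$ times the expected number of uniform draws needed to collect $L+1$ copies of each of $K$ coupons. This equals the expected maximum of $K$ independent $\mathrm{Gamma}(L+1)$ variables. Appending all-one trials until $L^*=L$ does not change the regret, so the minimax regret is $(m_K+o(1))\sqrt L$ for fixed $K$. We use this fact only to interpret our results.

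**Regularity** We consider algorithms that are defined for every number of experts. For a vector $\boldsymbol x$ and a nonempty set $S$ of experts, let $\boldsymbol x_S$ be the vector obtained by deleting the entries outside $S$.

**Definition 2.1** *An algorithm is* regular *if the following hold on binary losses.*

1. *There is a function $\boldsymbol w$ such that $\boldsymbol w_{t+1}=\boldsymbol w(t,\boldsymbol L_t)$.*
2. *For all $t$, $\boldsymbol x$ and $S$, each expert in $S$ has at least as much weight in $\boldsymbol w(t,\boldsymbol x_S)$ as in $\boldsymbol w(t,\boldsymbol x)$.*

**Dropout and Other Perturbations** Suppose that each expert $k$ receives a score $f(t,L_{t,k},\xi_k,\zeta)$, where the $\xi_k$ are i.i.d. and $\zeta$ is independent shared randomness. Suppose that neither $f$ nor these distributions depend on $K$. The algorithm that follows the smallest score, breaking ties uniformly, is regular. To see this, break ties by i.i.d. uniform variables and note that a winner still wins when other experts are deleted.

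BDP with dropout probability $\alpha\in(0,1)$ draws independent variables $\widetilde\ell_{t,k}\sim\mathrm{Bernoulli}((1-\alpha)\ell_{t,k})$. In trial $t$ it follows a uniformly random minimizer of $\widetilde L_{t-1,k}=\sum_{s<t}\widetilde\ell_{s,k}$. On binary losses this score is binomial with $L_{t-1,k}$ draws, so BDP is regular. Further examples are:

- multiplying the losses by i.i.d. noise of any distribution;
- Random Walk Perturbation (Devroye, Lugosi and Neu, 2013);
- Hedge and the perturbed leaders of Kalai and Vempala (2005), with any schedule that depends only on $t$;
- the algorithm of Abernethy et al. (2008) for any fixed loss budget.

## 3. Regular Algorithms Lose a Factor of Two

Our main result is the following lower bound.

**Theorem 3.1** *Every regular algorithm satisfies*
$$\limsup_{K\to\infty}\ \limsup_{L\to\infty}\frac{R(K,L)}{\sqrt{2L\ln K}}\ge2
\qquad\text{and}\qquad
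\limsup_{K\to\infty}\ \limsup_{T\to\infty}\frac{R(K,\infty,T)}{\sqrt{(T/2)\ln K}}\ge2 .$$

Since $L$ and $T$ tend to infinity first, additive terms that depend only on $K$ do not help.

The second condition of Definition 2.1 cannot be omitted. Hedge with learning rate $\sqrt{4\ln K/t}$ satisfies the first condition and has regret at most $\sqrt{T\ln K}$ (Chernov and Zhdanov, 2010). Replacing $K$ in this learning rate by a constant gives a regular algorithm that has the same bound for one chosen number of experts. So the proof has to play different values of $K$ against each other. It does so by the following inequality, in which $i$ and $j$ range over positive integers.

**Lemma 3.2 (Staircase)** *Fix $n\ge1$, reals $0=\lambda_0<\lambda_1<\dots<\lambda_n$, integers $b_1,\dots,b_n\ge2$, $p\in(0,1)$ and $\epsilon>0$. Let $K_j=b_1\cdots b_j$. Then every regular algorithm satisfies*
$$\liminf_{N\to\infty}\frac1{\sqrt N}\sum_{i+j=n+1}R\big(K_j,(1+\epsilon)p\lambda_iN,(1+\epsilon)\lambda_iN\big)
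\ \ge\ \sqrt{p(1-p)}\sum_{i+j\le n+1}m_{b_j}\sqrt{\lambda_i-\lambda_{i-1}}. \tag{3.1}$$

Picture a grid with time on one axis and $\ln K$ on the other. The left side of (3.1) has one term for each of the $n$ corners of a staircase. The right side has one term for each cell below the staircase, namely the regret that random losses force in a game of the size of that cell.

For each corner we construct a random loss sequence in two parts:

1. A series of *loops* visits the cells in the row of that corner. In cell $(i,j)$, random losses create regret $G_{i,j}$. Restoring a tie then refunds an amount $\Delta_{i,j}$ that depends on the algorithm.
2. A *descent* visits the cells in the column of that corner, eliminating experts in stages. By regularity, the stage in cell $(i,j)$ costs the algorithm at least the same amount $\Delta_{i,j}$, up to lower order terms.

Each cell lies in the row of one corner and the column of one corner, so the unknown amounts cancel.

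### 3.1. Preparations

For use in Section 5, we allow any number $J$ of factors $b_1,\dots,b_J$, and we put $K_0=1$. Throughout the construction $N\to\infty$, and constants in $O(\cdot)$ depend only on $p$, the $\lambda_i$ and the $b_j$. Define the *checkpoints*
$$T_i=\lfloor\lambda_iN\rfloor,\qquad h_i=\lfloor pT_i\rfloor .$$
A time $t$ and a loss level $h$ are *near checkpoint $i$* if $|t-T_i|+|h-h_i|=O(N^{3/5})$.

**Smoothing** Let $M=\lceil N^{4/5}\rceil$, let $A$ and $B$ be independent and uniform on $\{0,\dots,M-1\}$, and set
$$\bar{\boldsymbol w}(t,\boldsymbol x)=\mathbb E\big[\boldsymbol w(t+A+B,\ \boldsymbol x+B\boldsymbol 1)\big].$$
This algorithm is again regular. Its regret on a sequence is the expected regret of $\boldsymbol w$ on that sequence preceded by $A$ all-zero trials and $B$ all-one trials. For every $\boldsymbol a\in[0,1]^K$ it satisfies
$$\big|\bar{\boldsymbol w}(t,h\boldsymbol 1+\boldsymbol x)\cdot\boldsymbol a-\bar{\boldsymbol w}(t',h'\boldsymbol 1+\boldsymbol x)\cdot\boldsymbol a\big|\le\frac{|t-t'|+2|h-h'|}{M}. \tag{3.2}$$
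Indeed, the two terms are expectations of one $[0,1]$-valued function, evaluated at $(t-h+A,\,h+B)$ and at $(t'-h'+A,\,h'+B)$. The right side bounds the total variation distance between these pairs. Near a checkpoint, we may therefore replace $(t,h)$ by the checkpoint at a cost of $O(N^{-1/5})$ per trial.

**Blocks** Divide $K_j$ experts into $b_j$ consecutive blocks of size $K_{j-1}$. For $\boldsymbol y\in\mathbb R^{b_j}$, let $\boldsymbol y^{(j)}\in\mathbb R^{K_j}$ assign $y_k$ to every member of block $k$. Let $\boldsymbol f_{i,j}(\boldsymbol y)$ be the vector of total weights of the blocks under $\bar{\boldsymbol w}(T_i,\,h_i\boldsymbol 1+\boldsymbol y^{(j)})$.

Consider an integer vector $\boldsymbol x$ of length $b_j$ with minimum $0$ and maximum $g$. Write $\boldsymbol x\wedge s$ for its coordinatewise minimum with $s$, and put
$$\boldsymbol a_s=\boldsymbol x\wedge s-\boldsymbol x\wedge(s-1)=\big(\mathbb 1[x_k\ge s]\big)_k,\qquad s=1,\dots,g.$$
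The binary losses $\boldsymbol a_1,\dots,\boldsymbol a_g$ lead from a tie to the configuration $\boldsymbol x$. Their cost at checkpoint $i$ is
$$\rho_{i,j}(\boldsymbol x)=\sum_{s=1}^g\boldsymbol f_{i,j}\big(\boldsymbol x\wedge(s-1)\big)\cdot\boldsymbol a_s .$$

**The Quantities Attached to a Cell** A *draw for cell $(i,j)$* is a vector $\boldsymbol X$ of $b_j$ independent binomial variables, each with $T_i-T_{i-1}$ trials and success probability $p$. Its *configuration* is $\boldsymbol x=\boldsymbol X-(\min_kX_k)\boldsymbol 1$. Define
$$G_{i,j}=p(T_i-T_{i-1})-\mathbb E\big[\min_kX_k\big],\qquad \Delta_{i,j}=\mathbb E\big[\rho_{i,j}(\boldsymbol x)\big].$$
By the central limit theorem, with uniform integrability supplied by second moments,
$$G_{i,j}=\Big(m_{b_j}\sqrt{p(1-p)(\lambda_i-\lambda_{i-1})}+o(1)\Big)\sqrt N. \tag{3.3}$$

Call a draw *typical* if all its coordinates are within $N^{3/5}$ of their mean. In that case $g\le2N^{3/5}$. By Hoeffding's inequality, a draw is atypical with probability $\exp(-\Omega(N^{1/5}))$. Each of our sequences uses $O(1)$ draws and always has $O(N)$ trials, and $\rho_{i,j}(\boldsymbol x)=O(N)$ for every draw. So atypical draws contribute $o(1)$ to all expectations below.

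### 3.2. Loops and Descents

**The Loops** For $K_j$ experts, *loop $i$* starts with all experts tied and has two halves.

1. For $T_i-T_{i-1}$ trials, each of the $b_j$ blocks receives an independent $\mathrm{Bernoulli}(p)$ loss, which is shared by its members. The totals form a draw for cell $(i,j)$. Let $\boldsymbol x$ be its configuration.
2. Then the losses $(\boldsymbol 1-\boldsymbol a_s)^{(j)}$ are played in the reverse order $s=g,\dots,1$.

Since $\boldsymbol x\wedge s+(\boldsymbol 1-\boldsymbol a_s)=\boldsymbol 1+\boldsymbol x\wedge(s-1)$, the loop ends with all experts tied again.

**Lemma 3.3** *On loops $1,\dots,i$ for $K_j$ experts, the expected regret of $\bar{\boldsymbol w}$ is*
$$\sum_{i'=1}^i\big(G_{i',j}-\Delta_{i',j}\big)+O(N^{2/5}).$$
*If all draws are typical, then the loops end in a tie near checkpoint $i$.*

**Proof** A typical loop $i'$ lasts $T_{i'}-T_{i'-1}+O(N^{3/5})$ trials and raises the common loss by $p(T_{i'}-T_{i'-1})+O(N^{3/5})$. So if all draws are typical, the time and the smallest cumulative loss are near checkpoint $i'$ throughout the second half of loop $i'$.

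In the first half of loop $i'$, the algorithm has expected loss $p$ per trial, and the smallest cumulative loss grows by $\min_kX_k$. The expected regret therefore grows by $G_{i',j}$.

Before the trial with index $s$ in the second half, the cumulative loss vector has the form $h\boldsymbol 1+(\boldsymbol x\wedge s)^{(j)}$. In this trial the smallest cumulative loss grows by $1$, and the algorithm loses $1-\bar{\boldsymbol w}\cdot\boldsymbol a_s^{(j)}$. Write $\boldsymbol f=\boldsymbol f_{i',j}$. By (3.2), for typical draws the second half lowers the regret by
$$\sum_{s=1}^g\boldsymbol f(\boldsymbol x\wedge s)\cdot\boldsymbol a_s+O(N^{3/5}\cdot N^{-1/5}).$$
The sum differs from $\rho_{i',j}(\boldsymbol x)$ by
$$\sum_{k=1}^{b_j}\sum_{s=1}^{x_k}\Big(f_k(\boldsymbol x\wedge s)-f_k\big(\boldsymbol x\wedge(s-1)\big)\Big)=\sum_{k=1}^{b_j}\Big(f_k(\boldsymbol x\wedge x_k)-f_k(\boldsymbol 0)\Big),$$
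which is at most $b_j$ in absolute value. Taking expectations and summing over $i'$ proves the lemma. ■

**The Descent** The *descent from $(i,j)$* starts with $K_j$ tied experts, which form the set $S_j$. It has stages $j'=j,j-1,\dots,1$. In stage $j'$, the set $S_{j'}$ has $K_{j'}$ members and is divided into $b_{j'}$ consecutive blocks.

1. Make a fresh draw for cell $(i,j')$, without playing any trials. Let $\boldsymbol x$ be its configuration.
2. For $s=1,\dots,g$, give the losses $\boldsymbol a_s^{(j')}$ to the experts in $S_{j'}$, and give loss $1$ to all other experts.
3. Let $S_{j'-1}$ be the first block $k$ with $x_k=0$.

**Lemma 3.4** *If the descent from $(i,j)$ starts near checkpoint $i$, then it raises the expected regret of $\bar{\boldsymbol w}$ by at least*
$$\sum_{j'=1}^j\Delta_{i,j'}-O(N^{2/5}).$$

**Proof** Let $h$ be the common loss at the start. The members of $S_{j'-1}$ receive no loss in stages $j,\dots,j'$. Hence the smallest cumulative loss stays at $h$, and the regret grows by the whole loss of the algorithm.

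Consider trial $s$ of stage $j'$. Let $t$ be the number of earlier trials, let $S=S_{j'}$, and let $Q\subseteq S$ be the set of experts with loss $0$ in this trial. The cumulative losses of the experts in $S$ are
$$(\boldsymbol L_t)_S=h\boldsymbol 1+\big(\boldsymbol x\wedge(s-1)\big)^{(j')}.$$
The algorithm loses one minus the weight of $Q$. By regularity, deleting the experts outside $S$ cannot lower the weight of $Q$. So the loss is at least
$$\bar{\boldsymbol w}\big(t,(\boldsymbol L_t)_S\big)\cdot\boldsymbol a_s^{(j')}.$$
If all draws are typical, then $(t,h)$ stays near checkpoint $i$. By (3.2), the last expression is then at least $\boldsymbol f_{i,j'}(\boldsymbol x\wedge(s-1))\cdot\boldsymbol a_s-O(N^{-1/5})$. Stage $j'$ thus costs at least $\rho_{i,j'}(\boldsymbol x)-O(N^{2/5})$. Take expectations and sum over $j'$. ■

### 3.3. Regret along the Staircase

**Proof of Lemma 3.2** For $K_j$ experts, play loops $1,\dots,i$ and then the descent from $(i,j)$. Include the random prefix of $A+B$ trials, so that the expected regret of $\boldsymbol w$ is the quantity bounded in Lemmas 3.3 and 3.4. If all draws are typical, the sequence has at most $\lambda_iN+O(N^{4/5})$ trials and $L^*\le p\lambda_iN+O(N^{4/5})$. For large $N$ it follows that
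$$R\big(K_j,(1+\epsilon)p\lambda_iN,(1+\epsilon)\lambda_iN\big)\ \ge\ \sum_{i'\le i}\big(G_{i',j}-\Delta_{i',j}\big)+\sum_{j'\le j}\Delta_{i,j'}-O(N^{2/5}).$$
Sum this over the corners $i+j=n+1$. A cell $(i',j')$ with $i'+j'\le n+1$ appears in the first sum only for the corner $(n+1-j',\,j')$, and in the second sum only for the corner $(i',\,n+1-i')$. No other cells appear. So every $\Delta_{i',j'}$ cancels, leaving
$$\sum_{i+j\le n+1}G_{i,j}-O(N^{2/5}).$$
Now (3.3) gives (3.1). ■

It remains to choose a staircase whose corners all have the same value of $L^*\ln K$, to leading order.

**Proof of Theorem 3.1** Fix $n$ and $r>1$, and let $U$ be large. For $1\le i,j\le n$ take
$$\lambda_i=r^i,\qquad b_j=\big\lceil\exp\big(U(\lambda_j-\lambda_{j-1})\big)\big\rceil ,$$
with $\lambda_0=0$. As $U\to\infty$, we have $\ln K_j\sim Ur^j$ and $m_{b_j}\sim\sqrt{2U(\lambda_j-\lambda_{j-1})}$. Also $\lambda_i-\lambda_{i-1}\ge(1-1/r)r^i$, and there are $n-d$ cells with $i+j=n+1-d$. The right side of (3.1) is therefore at least
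$$(1-o(1))\,n\,\gamma_{n,r}\sqrt{2p(1-p)Ur^{n+1}},\qquad\text{where}\quad
\gamma_{n,r}=\Big(1-\frac1r\Big)\sum_{d=0}^{n-1}\Big(1-\frac dn\Big)r^{-d/2}.$$

Let $c$ be any real number larger than the first double limit in the theorem. For large $U$, the left side of (3.1) is at most
$$\sum_{i+j=n+1}c\sqrt{2(1+\epsilon)p\lambda_i\ln K_j}=(1+o(1))\,nc\sqrt{2(1+\epsilon)pUr^{n+1}}.$$
Letting $U\to\infty$ gives $c\sqrt{1+\epsilon}\ge\gamma_{n,r}\sqrt{1-p}$. Letting $\epsilon,p\to0$ gives $c\ge\gamma_{n,r}$. Finally,
$$\lim_{n\to\infty}\gamma_{n,r}=\frac{1-1/r}{1-r^{-1/2}}=1+r^{-1/2},$$
which tends to $2$ as $r\to1$. Hence $c\ge2$.

If $c$ exceeds the second double limit, take $p=1/2$. The left side of (3.1) is then at most $(1+o(1))\,nc\sqrt{(1+\epsilon)Ur^{n+1}/2}$. Again $c\ge\gamma_{n,r}$, and so $c\ge2$. ■

## 4. The Exact Constant for Dropout

We now show that the factor two is attained.

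**Theorem 4.1** *Let $\alpha\in(0,1)$ and $K\ge2$. On every sequence of losses in $[0,1]^K$, the regret of BDP satisfies*
$$\mathcal R_T\le\sqrt{\frac{2L^*\ln K}{\alpha(1-\alpha)}}+\frac{11\ln K}{\alpha(1-\alpha)}\ln\Big(e+\frac{L^*}{\ln K}\Big). \tag{4.1}$$
*Moreover, for fixed $\alpha$ and $K$,*
$$\lim_{L\to\infty}\frac{R(K,L)}{m_K\sqrt L}=\frac1{\sqrt{\alpha(1-\alpha)}}. \tag{4.2}$$

For fixed $\alpha$, the bound (4.1) is $O(\sqrt{L^*\ln K}+\ln K)$, so it also recovers the rate of van Erven et al. (2014). Theorem 3.1 and (4.2) together give:

**Corollary 4.2** *The minimum of $\ \sup_{K\ge2}\limsup_{L\to\infty}R(K,L)/(m_K\sqrt L)$ over all regular algorithms is $2$. BDP attains it if and only if $\alpha=1/2$.*

We begin the proof of Theorem 4.1 with two reductions due to van Erven et al. (2014, Lemmas 3.3, A.1 and A.2).

First, replace each loss by an independent Bernoulli variable with the same mean. This preserves the expected loss of BDP and does not increase the expected value of $L^*$. The right side of (4.1) is concave and increasing in $L^*$, so by Jensen's inequality it suffices to treat binary losses.

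Second, hand out the losses of a trial to one expert at a time, and remove all-zero trials. This preserves $L^*$. It cannot lower the loss of BDP, because losses given to other experts cannot lower the weight of an expert.

So we may assume that every loss vector is a unit vector. For the analysis, extend the sequence by further unit vectors so that every expert receives infinitely many losses. Write $q=1-\alpha$.

**Phases** Let $\tau_{k,i}$ be the trial in which the perturbed cumulative loss of expert $k$ reaches $i$, with $\tau_{k,0}=0$. Let $\sigma_i=\max_k\tau_{k,i}$. *Phase $i$* consists of the trials $\sigma_i<t\le\sigma_{i+1}$, which are those with $\min_k\widetilde L_{t-1,k}=i$. The number of leaders at the start of this phase is
$$C_i=|\{k:\tau_{k,i+1}>\sigma_i\}|.$$
These leaders leave level $i$ one at a time. The algorithm suffers a perturbed loss exactly when it follows the one that leaves. So, given the dropout variables, its expected perturbed loss in phase $i$ is the harmonic number $H_{C_i}=1+\frac12+\dots+\frac1{C_i}$.

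Let $Z$ be the perturbed loss of a fixed best expert after trial $T$. It is binomial with $L^*$ trials and mean $qL^*$. The first $T$ trials lie in phases $0,\dots,Z$, and the expected perturbed loss of the algorithm is $q$ times its expected loss. Hence $q(L^*+\mathcal R_T)\le\mathbb E\big[\sum_{i=0}^ZH_{C_i}\big]$. Since $C_0=K$, this becomes
$$q\,\mathcal R_T\le H_K+\mathbb E\Big[\sum_{i=1}^Z(H_{C_i}-1)\Big]. \tag{4.3}$$

**Counting Ties** Devroye et al. (2013) and van Erven et al. (2014) control near-ties through ratios of neighbouring binomial probabilities. We apply the same idea to waiting times, where it gives an identity.

Fix $i\ge1$. Let $W_{k,i}$ be the number of losses that expert $k$ receives up to and including trial $\tau_{k,i}$, and put
$$\Lambda_k=\frac{q\,(W_{k,i}-i)}{\alpha i}.$$
Whatever the loss sequence, the $\Lambda_k$ are i.i.d. with mean $1$ and variance $1/(\alpha i)$. The times $\tau_{1,i},\dots,\tau_{K,i}$ are distinct, because the loss vectors are unit vectors.

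**Lemma 4.3** *For $1\le d<K$, let $Q_d$ be the set of the last $d$ experts to reach level $i$. Then*
$$\mathbb E\left[\binom{C_i-1}{d}\right]=\mathbb E\Big[\prod_{k\in Q_d}(\Lambda_k-1)\Big].$$

**Proof** We have $\Pr(W_{k,i}=v)=\binom{v-1}{i-1}q^i\alpha^{v-i}$ for $v\ge i$, and therefore
$$\Pr(W_{k,i+1}=v)=\frac{q(v-i)}{\alpha i}\Pr(W_{k,i}=v).$$
The times $\tau_{k,i}$ and $\tau_{k,i+1}$ are obtained by applying one fixed function to $W_{k,i}$ and $W_{k,i+1}$. So for every $s$ we have $\Pr(\tau_{k,i+1}>s)=\mathbb E\big[\Lambda_k\mathbb 1[\tau_{k,i}>s]\big]$, which gives
$$\Pr(\tau_{k,i}\le s<\tau_{k,i+1})=\mathbb E\big[(\Lambda_k-1)\mathbb 1[\tau_{k,i}>s]\big]. \tag{4.4}$$

The last expert to reach level $i$ is one of the $C_i$ leaders. Call the other $C_i-1$ leaders *extra*. For a set $Q$ of $d$ experts, let $s_Q=\max_{k\notin Q}\tau_{k,i}$. All members of $Q$ are extra if and only if $\tau_{k,i}\le s_Q<\tau_{k,i+1}$ for every $k\in Q$. Condition on $s_Q$, and use (4.4) and the independence of the experts. This event then has probability
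$$\mathbb E\Big[\prod_{k\in Q}(\Lambda_k-1)\mathbb 1[\tau_{k,i}>s_Q]\Big]=\mathbb E\Big[\mathbb 1[Q=Q_d]\prod_{k\in Q}(\Lambda_k-1)\Big].$$
Summing over $Q$ proves the lemma. ■

Put $e_i=\mathbb E[\max_k\Lambda_k]-1$. The case $d=1$ gives
$$\mathbb E[C_i-1]\le e_i\qquad\text{and}\qquad\mathbb E[H_{C_i}-1]\le e_i/2, \tag{4.5}$$
where we used $H_C-1\le(C-1)/2$. The loss sequence no longer appears on the right, and it remains to estimate $e_i$.

**Lemma 4.4** *For all $i\ge1$,*
$$e_i\le\sqrt{\frac{2\ln K}{\alpha i}}+\frac{\ln K}{\alpha i}.$$
*For fixed $K$ and $\alpha$, we have $e_i\sim m_K/\sqrt{\alpha i}$ as $i\to\infty$.*

This is proved in Section A.1. Summing over the roughly $qL^*$ phases in (4.3) gives (4.1) and the upper bound in (4.2), as we verify in Section A.2. Section A.3 gives the matching lower bound.

## 5. Regret on Duplicated Experts

Call a loss sequence *duplicated* if the first half of the experts have identical losses and so do the second half. There are then really only two experts, and at least half of all experts are best. Quantile bounds (Chaudhuri, Freund and Hsu, 2009) were designed for such data. For example, the algorithm of Negrea et al. (2021) has regret $O(\sqrt T)$ on duplicated sequences and $O(\sqrt{T\ln K})$ in general. We show that no regular algorithm has both guarantees.

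Let $R^{\rm dup}(K,L)$ be the supremum of the regret over duplicated binary sequences with at most $K$ experts and $L^*\le L$. Define
$$c_K=\limsup_{L\to\infty}\frac{R(K,L)}{\sqrt L},\qquad d_K=\limsup_{L\to\infty}\frac{R^{\rm dup}(K,L)}{\sqrt L}.$$

**Theorem 5.1** *Let $K=2^J$ with $J\ge1$. For every regular algorithm with finite $c_K$ and $d_K$,*
$$c_K\,d_K\ge\frac{\log_2K}{5\pi}.$$
*If $c_K$ and $d_K$ are instead defined with a bound $T$ on the number of trials and normalized by $\sqrt T$, then the same holds with $20\pi$ in place of $5\pi$.*

Thus $c_K=O(\sqrt{\ln K})$ forces $d_K=\Omega(\sqrt{\ln K})$. Since $d_K$ is nondecreasing, this conclusion extends from powers of two to all $K$. The theorem resembles the product bound of Even-Dar et al. (2008) for the regrets to the best and to the average of two experts. Here regularity supplies the factor $\log_2K$.

**Proof** Use the construction of Section 3 with $b_1=\dots=b_J=2$ and $\lambda_i=i/n$, and put $L=(1+\epsilon)pN$.

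For each $j\le J$, loops $1,\dots,n$ for $K_j$ experts form a duplicated sequence, also after the smoothing prefix is added. By Lemma 3.3,
$$R^{\rm dup}(K,L)\ge\sum_{i=1}^n(G_{i,j}-\Delta_{i,j})-O(N^{2/5}).$$
For each $i\le n$, give $K$ experts $h_i$ all-one trials and $T_i-h_i$ all-zero trials, followed by the descent from $(i,J)$. By Lemma 3.4,
$$R(K,L)\ge\sum_{j=1}^J\Delta_{i,j}-O(N^{2/5}).$$
Add these $J+n$ inequalities and use (3.3). Letting $N\to\infty$ and then $p,\epsilon\to0$, we get
$$Jd_K+nc_K\ge J\sqrt{n/\pi}\qquad\text{for every }n\ge1. \tag{5.1}$$
The first half of a single loop for two experts shows, in the same limit, that $d_K\ge m_2=1/\sqrt\pi$. Hence $n=\lceil4\pi d_K^2\rceil$ is at most $5\pi d_K^2$. For this $n$ the right side of (5.1) is at least $2Jd_K$, so
$$5\pi d_K^2\,c_K\ge nc_K\ge Jd_K .$$

For bounds in terms of $T$, take $p=1/2$ and $T=(1+\epsilon)N$. This replaces $\pi$ by $4\pi$ throughout. ■

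## Appendix A. Proof Details for Section 4

### A.1. Proof of Lemma 4.4

**Proof** The variable $W_{k,i}-i$ is a sum of $i$ independent copies of a geometric variable $D$ with $\Pr(D=v)=q\alpha^v$ for $v\ge0$. This variable has mean $\alpha/q$ and variance $\alpha/q^2$. The asymptotic claim follows from the central limit theorem, with uniform integrability supplied by second moments.

For the finite bound, let $0<s<1$. Then $\alpha e^{qs}<1$, and
$$\ln\mathbb E\big[e^{qsD}\big]=\ln\frac{1-\alpha}{1-\alpha e^{qs}}=\sum_{v\ge1}\frac{\alpha^v}{v}\big(e^{qsv}-1\big).$$
For $n\ge2$ we have
$$\sum_{v\ge1}v^{n-1}\alpha^v\le\sum_{v\ge1}v(v+1)\cdots(v+n-2)\,\alpha^v=\frac{(n-1)!\,\alpha}{q^n}.$$
Expanding the exponential therefore gives
$$\ln\mathbb E\big[e^{s(qD-\alpha)}\big]=\sum_{n\ge2}\frac{(qs)^n}{n!}\sum_{v\ge1}v^{n-1}\alpha^v\le\alpha\sum_{n\ge2}\frac{s^n}n\le\frac{\alpha s^2}{2(1-s)}.$$
Each $\alpha i(\Lambda_k-1)$ is a sum of $i$ independent copies of $qD-\alpha$. By Jensen's inequality, bounding the maximum of the exponentials by their sum,
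$$\alpha i\,e_i\le\frac{\ln K}s+\frac{\alpha is}{2(1-s)}=\ln K+\frac{\ln K}z+\frac{\alpha iz}2,\qquad z=\frac s{1-s}.$$
Now choose $z=\sqrt{2\ln K/(\alpha i)}$. ■

### A.2. The Upper Bounds in Theorem 4.1

**Proof** Write $L=L^*$, $\kappa=\ln K\ge\ln2$ and $\beta=\ln(e+L/\kappa)\ge1$. If $L=0$, then $Z=0$ and (4.1) follows directly from (4.3). For $L\ge1$, let
$$\nu=\min\Big\{L,\ \Big\lfloor\big(\sqrt{qL}+\sqrt{\ln L}\big)^2\Big\rfloor\Big\}.$$
Bernstein's inequality gives $\Pr(Z\ge qL+\sqrt{2qLy}+y)\le e^{-y}$ for $y\ge0$. Taking $y=\ln L$ shows that $\Pr(Z>\nu)\le1/L$. Since $Z\le L$ and $0\le H_{C_i}-1\le\ln C_i\le\kappa$, the phases after $\nu$ contribute at most $\kappa$ to (4.3). Thus
$$q\,\mathcal R_T\le1+2\kappa+\sum_{i=1}^\nu\mathbb E[H_{C_i}-1]. \tag{A.1}$$

For fixed $K$ and $\alpha$, we have $\nu\sim qL$. By (4.5) and Lemma 4.4, the sum in (A.1) is at most $\frac12\sum_{i\le\nu}e_i\sim m_K\sqrt{qL/\alpha}$. This bound is nondecreasing in $L$, so it proves the upper bound in (4.2).

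For (4.1), split the sum at $\kappa$. For $i\le\kappa$, Jensen's inequality, (4.5) and Lemma 4.4 give
$$\mathbb E[H_{C_i}-1]\le\ln(1+e_i)\le2\ln\Big(1+\sqrt{\kappa/(\alpha i)}\Big)\le2\sqrt{\kappa/(\alpha i)}.$$
These terms sum to at most $4\kappa/\sqrt\alpha$. The remaining terms sum to at most
$$\frac12\sum_{\kappa<i\le\nu}e_i\le\sqrt{\frac{2\kappa\nu}\alpha}+\frac\kappa{2\alpha}\sum_{\kappa<i\le L}\frac1i\le\sqrt{\frac{2\kappa qL}\alpha}+\sqrt{\frac{2\kappa\ln L}\alpha}+\frac{\kappa\beta}\alpha .$$
Because $\ln L\le\ln\kappa+\beta\le2\kappa\beta$, the middle term is at most $2\kappa\beta/\alpha$. Also $1+2\kappa\le4\kappa$. Substituting in (A.1) gives
$$q\,\mathcal R_T\le\sqrt{\frac{2\kappa qL}\alpha}+\frac{11\kappa\beta}\alpha,$$
which is (4.1). ■

### A.3. The Lower Bound in Theorem 4.1

**Proof** Fix $K$ and $\alpha$, and let $L$ be an integer. We use the canonical sequence of van Erven et al. (2014). Give unit losses to experts $1,\dots,K$ in turn, $L$ times over, and then to experts $2,\dots,K$ in turn forever. Every sufficiently long prefix has $L^*=L$.

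Let $Z$ be the final perturbed loss of expert $1$. Phases $0,\dots,Z-1$ are completed almost surely. By monotone convergence over the prefixes,
$$q\big(L+R(K,L)\big)\ge\mathbb E\Big[\sum_{i=0}^{Z-1}H_{C_i}\Big]=qL+\mathbb E\Big[\sum_{i=0}^{Z-1}(H_{C_i}-1)\Big]. \tag{A.2}$$

Let $C_i'$ be the number of leaders at the start of phase $i$ for the sequence that cycles through all $K$ experts forever. Couple the two sequences by using the same dropout variable for the $v$-th loss of each expert. In both sequences, the finite times $\tau_{k,i}$ are ordered as the pairs $(W_{k,i},k)$ are ordered lexicographically. Hence $C_i=C_i'$ whenever $i<Z$.

In the cyclic sequence, the last expert to reach level $i\ge1$ maximizes $\Lambda_k$. Lemma 4.3 therefore gives
$$\mathbb E[C_i'-1]=e_i,\qquad\mathbb E\left[\binom{C_i'-1}2\right]\le\mathbb E\Big[\max_k(\Lambda_k-1)^2\Big]\le\frac K{\alpha i}.$$
For $K=2$ the second bound holds trivially. Every integer $C\ge1$ satisfies
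$$H_C-1\ge\frac12\mathbb 1[C\ge2]\ge\frac12\left(C-1-\binom{C-1}2\right),$$
and so $\mathbb E[H_{C_i'}-1]\ge e_i/2-K/(2\alpha i)$.

Fix $\epsilon\in(0,1)$ and let $\nu'=\lfloor(1-\epsilon)qL\rfloor$. Then $\Pr(Z\le\nu')$ is exponentially small in $L$. By (A.2) and Lemma 4.4,
$$q\,R(K,L)\ge\sum_{i=1}^{\nu'}\Big(\frac{e_i}2-\frac K{2\alpha i}\Big)-\nu'\Pr(Z\le\nu')\ln K=(1+o(1))\,m_K\sqrt{\frac{(1-\epsilon)qL}\alpha}.$$
Dividing by $q\,m_K\sqrt L$, and letting $L\to\infty$ and then $\epsilon\to0$, completes the proof of (4.2). ■
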